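# A Sharp Limit on Budget-Adaptive Rules for Static Optimal Computing Budget Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In ranking and selection (R&S), the optimal computing budget allocation (OCBA) divides a simulation budget among $k$ designs in ratios that ignore the size of that budget. Budget-adaptive rules let the ratios vary with it. We determine how much this can save in the static problem from which such rules are derived: independent normal outputs, known parameters, continuous sample sizes, and selection by sample means. We first show that one fixed ratio vector, given twice the budget, is at least as accurate as every allocation. This holds at every budget for which the Chernoff–Bonferroni bound on the probability of correct selection can be made non-negative, and the factor two cannot be lowered. Next, for bounded variance ratios and error targets at most $\alpha_0$, the best menu of $m$ ratio vectors needs $1+\frac{s-1}{m(s+1)}+o(1)$ times the optimal budget in the worst case. Here $s^2=1+\log k/\log(1/\alpha_0)$, and the $o(1)$ vanishes as $\alpha_0\to0$, uniformly in $k$ and $m$. Finally, for a common variance and a fixed error target below $1/2$, the worst-case budget overhead as $k\to\infty$ is of order $\log k$ for OCBA and $\sqrt{\log k}$ for the budget-adaptive rule of Cao et al. (2023). It stays bounded for our fixed vector.

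## 1. Introduction

Simulation is often the only practical way to compare designs of a complex system, and each replication can be costly. R&S asks how limited replications should be divided so that the design with the smallest mean is selected with high probability. The OCBA rule of Chen et al. (2000) answers with a closed-form vector of ratios, derived for a large budget and then used at every budget.

The truly optimal ratios do change with the budget. Cao, Wang, Chew, Li and Tan (2023) argue that an allocation rule should follow this change. They linearize finite-budget optimality conditions around the OCBA ratios, obtain a closed-form budget-adaptive rule, and report gains for two sequential algorithms built on it. They leave the true optimum open. This raises two questions. How much can any budget-adaptive rule gain over a well-chosen fixed one? How far is their rule from optimal?

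In this paper, we study both questions in their static normal formulation. We use the exact probability of false selection (PFS), and we compare rules by the budget they need to reach a target PFS. Our contributions are as follows.

1. For arbitrary means and variances, we construct one ratio vector that needs at most twice the optimal budget at all budgets above a computable threshold. An example shows that two is best possible (Theorem 1).
2. For bounded variance ratios, we find the optimal budget to first order as the target PFS tends to zero, uniformly over the number of designs and their means (Theorem 2). In the same limit, we find the exact worst-case loss of a rule limited to $m$ ratio vectors (Theorem 3).
3. Under the bounded-gap and bounded-variance assumption of Cao et al., no rule saves more than a vanishing fraction of the OCBA budget as $k\to\infty$, at targets bounded below $1/2$ (Proposition 1). With unrestricted gaps, a common variance and a fixed target below $1/2$, their rule lowers the worst-case overhead from order $\log k$ to exactly order $\sqrt{\log k}$. A fixed vector lowers it to a constant (Theorem 4).

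## 2. Related literature

One stream of work studies large budgets. Chen et al. (2000) optimize a Bonferroni bound asymptotically, and Glynn and Juneja (2004) find the ratios that maximize the decay rate of PFS. We use their ratios as one half of our fixed rule. The exponential Bonferroni bound used below appears in Gao et al. (2017).

A second stream, the closest to this paper, studies finite budgets. Peng et al. (2015) show that additional replications can increase PFS. Z. Shi et al. (2022) derive a budget-dependent rule for feasibility determination, and Cao et al. (2023) derive one for R&S. X. Shi et al. (2024) obtain a Bahadur–Rao expansion of the probability of correct selection and base a finite-budget policy on it. We know of no earlier bound on the gain of such rules over the best fixed ratios.

A third stream studies the cost of unknown parameters. Wu and Zhou (2018) and Li and Wan (2026) show that tracking static ratios can destroy the exponential decay of PFS. Goldberger (2026) proves that every algorithm loses a factor of at least $1+(\log k)/8$ in the static rate on some instance. For many designs, sequential procedures can use budgets linear in $k$, whereas equal allocation needs order $k\log k$ (Hong et al., 2022; Li et al., 2023). We isolate a different cost, that of ignoring the budget.

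Several ideas below have precedents. Splitting effort evenly at the cost of a factor two is a familiar device (e.g., Russo, 2020). Our formula for the optimal budget is a static, sharp-constant counterpart of the gap-entropy bounds for sequential fixed-confidence identification (Chen et al., 2017; Yao et al., 2026). Weighting the $i$-th design by $\log i$ is standard for Gaussian maxima (van Handel, 2017). Inequality (9) is the known bound on total variation in terms of Hilbert's projective metric (see Cohen and Fausti, 2023), which we reprove for completeness.

Section 3 formulates the problem, and Section 4 states the results. Section 5 presents the extremal examples, and Section 6 concludes. All proofs are in the appendices.

## 3. Problem formulation

There are $k\ge3$ designs with independent $\mathcal N(\mu_i,\sigma_i^2)$ outputs. The best design $b$ has the unique smallest mean. We use the following notation.

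| Symbol | Meaning |
|---|---|
| $\delta_i$ | Gap $\mu_i-\mu_b$ of a non-best design |
| $I_i$ | $\sigma_i^2/\delta_i^2$, with non-best designs labelled so that $I_1\ge\dots\ge I_{k-1}$ |
| $r_i$ | Variance ratio $\sigma_b^2/\sigma_i^2$ |
| $A,\ \Lambda$ | $\sum_i I_i$ and $\sum_i I_i\log i$ |
| $I_b,\ S$ | $(\sum_i r_iI_i^2)^{1/2}$ and $A+I_b$ |
| $N,\ \lvert N\rvert$ | Vector of $k$ sample sizes and its total |
| $Q,\ z_\alpha$ | Standard normal upper tail, with $Q(z_\alpha)=\alpha$ |
| $L,\ L_0$ | $\log(1/\alpha)$ and $\log(1/\alpha_0)$ |

Sums over $i$ run over the non-best designs unless stated otherwise. Note that $I_i\le A/i$.

As in Cao et al., sample sizes are continuous and may depend on the true parameters. The design with the smallest sample mean is selected. We write $\mathrm{PFS}(N)$ for the probability that this is not $b$, and set $\mathrm{PFS}(N)=1$ if $N$ has a zero entry.

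The squared standardized gap of design $i$ is

$$g_i(N)=\Big(\frac{I_i}{N_i}+\frac{r_iI_i}{N_b}\Big)^{-1}=\min_{x\in\mathbb R}\Big\{\frac{N_bx^2}{\sigma_b^2}+\frac{N_i(\delta_i-x)^2}{\sigma_i^2}\Big\}.\tag{1}$$

The second form shows that $g_i$ is non-decreasing, homogeneous of degree one, and superadditive on $[0,\infty)^k$. For positive $N$,

$$\max_i Q\big(\sqrt{g_i(N)}\big)\le \mathrm{PFS}(N)\le\sum_iQ\big(\sqrt{g_i(N)}\big)\le B(N):=\sum_ie^{-g_i(N)/2}.\tag{2}$$

The Chernoff–Bonferroni bound $1-B(N)$ is called $\mathrm{APCS}_0$ by Cao et al.

A *rule* $W$ assigns a ratio vector $W(T)$ to each budget $T$. Define

$$T^*(\alpha)=\inf\{|N|:\mathrm{PFS}(N)\le\alpha\},\qquad T_W(\alpha)=\inf\{T:\mathrm{PFS}(T\,W(T))\le\alpha\}.$$

Thus $T^*(\alpha)$ is the budget needed by the best possible budget-adaptive rule. We call $T_W(\alpha)/T^*(\alpha)$ the *overhead* of $W$. A rule is *fixed* if $W(T)=w$ for all $T$. For positive $w$, the function $T\mapsto\mathrm{PFS}(Tw)$ is continuous and strictly decreasing.

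We take $\alpha<1/2$. Letting $N_b\to0$ drives PFS to $1/2$ at any budget, so $T^*(\alpha)=0$ for $\alpha>1/2$.

## 4. Limits of budget-adaptive allocation

Section 4.1 constructs the fixed rule. Section 4.2 determines the value of adaptation, and Section 4.3 evaluates the OCBA rule and the rule of Cao et al.

### 4.1. A fixed allocation rule

Let $u$ and $M$ attain the minima

$$\Gamma=\min\{|N|:g_i(N)\ge1\text{ for all }i\},\qquad T_\circ=\min\{|N|:B(N)\le1\}.\tag{3}$$

Both problems are convex, and $T_\circ>0$ because $B(0)=k-1$. By (1), $u_i\ge I_i$, so $\Gamma\ge A$.

The vector $u/\Gamma$ gives the ratios of Glynn and Juneja. The number $T_\circ$ is the smallest budget at which $\mathrm{APCS}_0$ can be made non-negative. Define

$$w^\circ=\frac12\Big(\frac u\Gamma+\frac M{T_\circ}\Big).$$

This vector depends on neither the budget nor the target.

**Theorem 1.**

*(a) For every instance, every $T\ge T_\circ$ and every allocation $N$ with $|N|=T$,*

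$$\mathrm{PFS}(2Tw^\circ)\le Q\big(\sqrt{T/\Gamma}\big)\le\mathrm{PFS}(N).$$

*Consequently, $T_{w^\circ}(\alpha)\le2\max\{T^*(\alpha),T_\circ\}$ for all $\alpha<1/2$.*

*(b) For every $c<2$ there is a common-variance instance with the following property. For every ratio vector $w$, some $N$ with $|N|\ge T_\circ$ satisfies $\mathrm{PFS}(N)<\mathrm{PFS}(c|N|w)$.*

*Proof:* See Appendices B.1 and B.4.

The half based on $u$ makes each pairwise comparison as reliable as the worst comparison under any competing allocation. The half based on $M$ pays for the union bound over all comparisons.

### 4.2. The optimal budget and the value of adaptation

We first give necessary and sufficient conditions for reaching a target.

**Lemma 1.** *Let $\alpha\le\alpha_0<1/2$ and $\mathrm{PFS}(N)\le\alpha$. Put $a_i=N_i/I_i$, and let $a_{(1)}\le a_{(2)}\le\cdots$ be the ordered values over any set of non-best designs.*

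*(a) $a_i\ge g_i(N)\ge z_\alpha^2$ for all $i$, and $|N|\ge\Gamma z_\alpha^2$.*

*(b) $\sum_iQ(\sqrt{a_i})\le-\log(1-2\alpha)$.*

*(c) For each $\varepsilon>0$ there is $K=K(\varepsilon,\alpha_0)$ such that $a_{(j)}\ge2(1-\varepsilon)(L+\log j)$ whenever $L+\log j\ge K$.*

*(d) $|N|\ge\kappa_\alpha(A+\Lambda)$, where $\kappa_\alpha>0$ depends only on $\alpha$.*

*Proof:* See Appendix A.1.

**Assumption 1.** *For a fixed $R\ge1$, we have $r_i\le R$ for all $i$.*

This assumption does not restrict the gaps. Let $e_b$ be the unit vector of design $b$, and let $h$ have entries $h_b=0$ and $h_i=I_i\log i$. For $\varepsilon\in(0,1)$, define

$$u^\varepsilon=u+\varepsilon Ae_b,\qquad N^\varepsilon(L)=2Lu^\varepsilon+2h,\qquad\tau(L)=2\Gamma L+2\Lambda.$$

**Lemma 2.** *Under Assumption 1, $|N^\varepsilon(L)|\le(1+\varepsilon)\tau(L)$. Moreover, $B((1+\varepsilon)N^\varepsilon(L))\le e^{-L}$ for all $L$ above a constant that depends only on $\varepsilon$ and $R$.*

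*Proof:* See Appendix A.2.

**Theorem 2.** *As $\alpha\to0$, uniformly over all $k\ge3$ and all instances satisfying Assumption 1,*

$$T^*(\alpha)=(1+o(1))\Big(2\Gamma\log\frac1\alpha+2\sum_iI_i\log i\Big).$$

*Proof:* See Appendix B.2.

The first term is the large deviations prediction. The second is negligible for a fixed instance, but it can dominate when $k$ is large.

**Remark 1.** Lemma 2 and Theorem 2 give $T_\circ\le(1+o(1))T^*(\alpha)$. Hence, under Assumption 1, the overhead of $w^\circ$ is at most $2+o(1)$ as $\alpha\to0$, uniformly over instances.

The allocations $N^\varepsilon(L)$ lie on a ray, so their ratios move along a line segment. This lets us evaluate partial adaptation. Suppose a rule may keep $m$ ratio vectors and choose among them for each target. Its best worst-case overhead is

$$V_m(k,\alpha_0)=\sup_{\text{instances}}\ \inf_{w^1,\dots,w^m}\ \sup_{\alpha\le\alpha_0}\ \min_{l}\ \frac{T_{w^l}(\alpha)}{T^*(\alpha)},$$

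where the instances have $k$ designs and satisfy Assumption 1. In particular, $V_1$ is the largest factor that budget adaptation can save.

**Theorem 3.** *Let $s=\sqrt{1+\log k/\log(1/\alpha_0)}$. As $\alpha_0\to0$, uniformly in $k\ge3$ and $m\ge1$,*

$$V_m(k,\alpha_0)=1+\frac1m\cdot\frac{s-1}{s+1}+o(1).$$

*The lower bound holds already for a common variance.*

*Proof:* See Appendix B.3.

### 4.3. The OCBA rule and the budget-adaptive rule

The OCBA rule is the fixed vector $w^*=(I_b,I_1,\dots,I_{k-1})/S$. Cao et al. derive their rule for $k\to\infty$, assuming that all variances and gaps lie between fixed positive constants. In that setting, adaptation has no first-order value.

**Proposition 1.** *Suppose that all variances and gaps lie between fixed positive constants, and fix $\alpha_0<1/2$. As $k\to\infty$, uniformly over $\alpha\le\alpha_0$, both $T^*(\alpha)$ and $T_{w^*}(\alpha)$ equal $(2+o(1))A(L+\log k)$. Also, $T_\circ\le(2+o(1))A\log k$.*

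*Proof:* See Appendix C.

The last statement shows that Theorem 1 reaches into the regime $T=\mathcal O(k\log k)$ that Cao et al. consider.

We now allow arbitrary gaps and assume a common variance. Put $\ell_i=\log(I_1/I_i)$ and

$$F(\nu)=\sum_iI_i(\nu+2\ell_i)+\Big(\sum_iI_i^2(\nu+2\ell_i)^2\Big)^{1/2},\qquad T_0=\max\{0,F(0)-S\}.$$

For $T\ge T_0$, let $\nu\ge0$ solve $F(\nu)=T+S$. The budget-adaptive rule of Cao et al. is

$$\widetilde W_i(T)=\frac{I_i(\nu+2\ell_i)}{T+S},\qquad\widetilde W_b(T)=\Big(\sum_i\widetilde W_i(T)^2\Big)^{1/2}.\tag{4}$$

For $T<T_0$, it uses $\widetilde W(\lceil T_0\rceil)$. This restates their Lemmas 3 and 4 with $\nu=\lambda-2\log I_1$. With a common variance, $w_b^*<1/2$, their $T_1$ is negative, and their $T_2$ equals $F(0)-S$.

Let $\mathcal O_k(W)$ be the supremum of the overhead of $W$ at target $\alpha$ over common-variance instances with $k$ designs. Let $c_\alpha$ be the supremum of $S/T^*(\alpha)$ over common-variance instances with two or more designs.

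**Theorem 4.** *Fix $\alpha<1/2$. Then $1/(2z_\alpha^2)\le c_\alpha\le1/z_\alpha^2$, and as $k\to\infty$,*

$$\mathcal O_k(w^*)\sim c_\alpha\cdot2\log k,\qquad\mathcal O_k(\widetilde W)\sim c_\alpha\sqrt{2\log k},\qquad\mathcal O_k(w^\circ)=\mathcal O(1).$$

*Proof:* See Appendix B.5.

The rule of Cao et al. therefore improves on OCBA by an unbounded factor in the worst case. A rule that ignores the budget improves on theirs by a further unbounded factor. These factors grow slowly, and the theorem does not assert a large loss for moderate $k$.

## 5. Extremal examples

Both examples add many clearly inferior designs to a small problem. Multiplying all variances by a constant multiplies $T^*$ and $T_w$ by that constant, so the small sample sizes below can be scaled up at will.

*Example 1 (where adaptation is most valuable).* Let all variances be 1 and put $n=k-2$. Design 1 has gap 2. The other $n$ non-best designs, called *remote*, have gap $\sqrt{ns}$, with $s$ as in Theorem 3. For large $k$ and small $\alpha_0$, the remote designs need a share of about $s/(s+1)$ of the optimal budget at target $\alpha_0$. As the target tightens, their share falls to about $1/(s+1)$. No single vector can supply both shares.

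The table gives the limits in Theorem 3 when $\log k/\log(1/\alpha_0)\to\gamma$.

| $\gamma$ | 0 | 1/2 | 1 | 2 | 3 | 8 | $\infty$ |
|---|---|---|---|---|---|---|---|
| $V_1$ | 1 | 1.101 | 1.172 | 1.268 | 1.333 | 1.5 | 2 |
| $V_2$ | 1 | 1.051 | 1.086 | 1.134 | 1.167 | 1.25 | 1.5 |

*Example 2 (where linearization fails).* Fix any common-variance *base* instance. Add $n$ designs with the same variance and with $I_i=1/(n\log^2n)$. They barely change the optimal budget, but each needs $N_i/I_i\approx2\log n$.

Write $x=T/S$. OCBA supplies $N_i/I_i=x$. Rule (4) adds a correction $2\ell_i\approx2\log n$, but multiplies it by $x/(1+x)$. The shortfall of about $2\log n/(1+x)$ must be covered by $x$ itself. This requires $x\approx\sqrt{2\log n}$.

## 6. Conclusion

In static normal R&S, adapting the ratios to the budget saves at most a factor of two above the threshold $T_\circ$, and this bound is sharp. For bounded variance ratios and high confidence, Theorem 3 gives the exact worst-case saving. The unbounded worst-case gain of the rule of Cao et al. over OCBA comes from protecting numerous inferior designs. A fixed vector can provide that protection at bounded cost.

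Several questions remain. We have not determined $V_m$ at a fixed $\alpha_0$, or the worst-case overhead of fixed rules below $T_\circ$ when variance ratios are unbounded. Our results also do not cover sequential plug-in algorithms, including the two proposed by Cao et al. Their reported gains may partly reflect better protection against estimation error.

## Appendix A. Proof of Lemmas

### A.1. Proof of Lemma 1

(a) The first inequality in (2) gives $g_i(N)\ge z_\alpha^2$, and (1) gives $a_i\ge g_i(N)$. Thus $N/z_\alpha^2$ is feasible in the definition of $\Gamma$.

(b) Write $\hat\mu$ for sample means. A false selection occurs if $\hat\mu_b>\mu_b$ and $\hat\mu_i\le\mu_b$ for some $i$. By independence,

$$\alpha\ge\frac12\Big(1-\prod_i\big(1-Q(\sqrt{a_i})\big)\Big)\ge\frac12\Big(1-e^{-\sum_iQ(\sqrt{a_i})}\Big).$$

(c) By (b), $jQ(\sqrt{a_{(j)}})\le-\log(1-2\alpha)\le C\alpha$, where $C$ depends only on $\alpha_0$. The claim follows because $z_p^2\sim2\log(1/p)$ as $p\to0$.

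(d) Use (c) for large $j$ and (a) for the remaining $j$. This gives $a_{(j)}\ge\kappa_\alpha(1+\log j)$ for all $j$. Since $I_j$ is non-increasing, the rearrangement inequality gives $|N|\ge\sum_iI_ia_i\ge\sum_jI_ja_{(j)}\ge\kappa_\alpha(A+\Lambda)$. ∎

### A.2. Proof of Lemma 2

The first claim follows from $A\le\Gamma$.

Let $L\ge R/\varepsilon$ and $y=2\varepsilon LAe_b+2h$. For $i\ge2$, use $I_i\le A/i$, the inequality $(1/x+t)^{-1}\ge x-tx^2$, and $\log^2i\le i$ to obtain

$$g_i(y)\ge\Big(\frac1{2\log i}+\frac R{2\varepsilon Li}\Big)^{-1}\ge2\log i-\frac{2R\log^2i}{\varepsilon Li}\ge2\log i-2.$$

The final bound is trivial for $i=1$. Since $N^\varepsilon(L)=2Lu+y$, superadditivity gives $g_i(N^\varepsilon(L))\ge2(L+\log i-1)$. Therefore

$$B\big((1+\varepsilon)N^\varepsilon(L)\big)\le e^{-(1+\varepsilon)(L-1)}\sum_{i\ge1}i^{-1-\varepsilon}\le e^{-(1+\varepsilon)(L-1)}(1+1/\varepsilon).$$

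This is at most $e^{-L}$ for large $L$. ∎

## Appendix B. Proof of Theorems

### B.1. Proof of Theorem 1(a)

The function $e^{t^2/2}Q(t)=(2\pi)^{-1/2}\int_0^\infty e^{-tv-v^2/2}\,dv$ is decreasing in $t$. Hence

$$Q(\sqrt{x+y})\le Q(\sqrt x)\,e^{-y/2}\qquad(x,y\ge0).$$

For $T\ge T_\circ$, we have $2Tw^\circ\ge(T/\Gamma)u+M$ coordinatewise. So $g_i(2Tw^\circ)\ge T/\Gamma+g_i(M)$, and (2) gives

$$\mathrm{PFS}(2Tw^\circ)\le\sum_iQ\Big(\sqrt{T/\Gamma+g_i(M)}\Big)\le Q\big(\sqrt{T/\Gamma}\big)B(M)\le Q\big(\sqrt{T/\Gamma}\big).$$

Conversely, the definition of $\Gamma$ and homogeneity give $\min_ig_i(N)\le|N|/\Gamma$ for every $N$. Thus $\mathrm{PFS}(N)\ge Q(\sqrt{|N|/\Gamma})$.

For the consequence, take any $N$ with $\mathrm{PFS}(N)\le\alpha$ and apply these bounds with $T=\max\{|N|,T_\circ\}$. ∎

### B.2. Proof of Theorem 2

Lemma 2 gives $T^*(\alpha)\le(1+\varepsilon)^2\tau(L)$ for large $L$.

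For the lower bound, let $\varepsilon<1/3$ and $J=\lceil R(1+\varepsilon)/\varepsilon^2\rceil$. Let $\Gamma_J$ be the value of $\Gamma$ for the subproblem consisting of $b$ and the designs $i\le J$. We claim that

$$\Gamma\le(1+\varepsilon)\Big(\Gamma_J+\sum_{i>J}I_i\Big).\tag{5}$$

This is trivial if $k-1\le J$. Otherwise, start from the minimizer for $\Gamma_J$. Add $\varepsilon\Gamma_J$ to design $b$, and give $(1+\varepsilon)I_i$ to each $i>J$. For these designs $\Gamma_J\ge JI_i$, so

$$\frac1{g_i}\le\frac1{1+\varepsilon}+\frac R{\varepsilon J}\le1.$$

This proves (5).

Now let $\mathrm{PFS}(N)\le\alpha$, with $L$ large in terms of $\varepsilon$ and $R$. Lemma 1(a) gives

$$N_b+\sum_{i\le J}N_i\ge z_\alpha^2\Gamma_J\ge2(1-\varepsilon)L\Gamma_J.$$

Apply Lemma 1(c) to the designs $i>J$. With the rearrangement inequality, it gives

$$\sum_{i>J}N_i\ge2(1-\varepsilon)\sum_{i>J}I_i\big(L+\log(i-J)\big).$$

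Since $i\le(J+1)(i-J)$ for $i>J$, we have $\sum_{i>J}I_i\log(i-J)\ge\Lambda-A\log(J+1)$. Adding the two bounds and using (5) and $A\le\Gamma$,

$$|N|\ge2(1-\varepsilon)\Big(\frac{L\Gamma}{1+\varepsilon}+\Lambda-\Gamma\log(J+1)\Big)\ge(1-3\varepsilon)\tau(L)$$

once $L\ge\varepsilon^{-1}\log(J+1)$. All thresholds depend only on $\varepsilon$ and $R$. ∎

### B.3. Proof of Theorem 3

Write $d=(s-1)/(s+1)$.

*Lower bound.* It suffices to consider sequences with $\alpha_0\to0$. If $k$ stays bounded, then $d\to0$ and the trivial bound $V_m\ge1$ suffices. We may therefore assume $k\to\infty$ and use Example 1. All $o(1)$ terms below are uniform over $L\ge L_0$ and over ratio vectors.

Here $I_1=1/4$, and $I_i=1/(ns)$ for each remote design. Give $1/2$ to each of $b$ and design 1, and give $I_i/(1-2I_i)$ to each remote design. Then every $g_i$ equals 1, so $\Gamma\le1+(1+o(1))/s$. Also, $\Lambda\le(\log k)/s$. Theorem 2 gives

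$$T^*(\alpha)\le(1+o(1))\tau(L)\le(1+o(1))\theta(L),\qquad\theta(L):=2L+\frac2s(L+\log k).\tag{6}$$

Suppose that $\mathrm{PFS}(N)\le\alpha$. Note that $g_1(N)\le N_b+N_1$ and $\frac1n\log n!\ge\log n-1$. Parts (a) and (c) of Lemma 1 then give

$$N_b+N_1\ge(1-o(1))\,2L,\qquad\sum_{i\ge2}N_i\ge(1-o(1))\frac2s(L+\log k).\tag{7}$$

Let $\pi(L)=2(L+\log k)/(s\,\theta(L))$. Its odds are $\pi/(1-\pi)=(1+\log k/L)/s$. So on $[L_0,\infty)$, $\pi$ decreases continuously from $s/(s+1)$ toward $1/(s+1)$, a total change of $d$.

Suppose that one vector $w$ has overhead at most $\rho$ at two targets with $L_0\le L<L'$. By (6) and (7),

$$\rho\sum_{i\ge2}w_i\ge(1-o(1))\pi(L),\qquad\rho(w_b+w_1)\ge(1-o(1))\big(1-\pi(L')\big).$$

Adding these inequalities gives

$$\rho\ge(1-o(1))\big(1+\pi(L)-\pi(L')\big).\tag{8}$$

For $\eta\in(0,1)$, choose $m+1$ targets whose values of $\pi$ are spaced $(1-\eta)d/m$ apart. Any menu of $m$ vectors serves two of them with the same vector. By (8), its overhead is at least $(1-o(1))(1+(1-\eta)d/m)$. Let $\eta\to0$.

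*Upper bound.* Fix any instance satisfying Assumption 1. Let $p$ and $q$ be $N^\varepsilon(L_0)$ and $u^\varepsilon$, normalized to sum to one. Since $0\le h\le u^\varepsilon\log k$ coordinatewise, any two of the $k$ ratios $p_j/q_j$ differ by a factor of at most $s^2$.

Let $E$ be the set of coordinates with $p_j>q_j$, and let $t=\sum_{j\in E}q_j$. Then

$$D:=\sum_{j\in E}(p_j-q_j)\le\frac{s^2t}{s^2t+1-t}-t\le d,\tag{9}$$

because the middle expression is largest at $t=1/(s+1)$.

Put $x(\lambda)=(1-\lambda)p+\lambda q$. For $l=1,\dots,m$, let $y^l$ be the coordinatewise maximum of $x((l-1)/m)$ and $x(l/m)$. Then $|y^l|=1+D/m$. Take the menu $w^l=y^l/|y^l|$.

For $L\ge L_0$, we have $N^\varepsilon(L)=N^\varepsilon(L_0)+2(L-L_0)u^\varepsilon$. Hence $N^\varepsilon(L)=|N^\varepsilon(L)|\,x(\lambda)$ for some $\lambda\in[0,1]$, and $x(\lambda)\le y^l$ for some $l$. At the budget

$$T=(1+\varepsilon)(1+D/m)\,|N^\varepsilon(L)|,$$

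we have $Tw^l\ge(1+\varepsilon)N^\varepsilon(L)$. Since $B$ is non-increasing, Lemma 2 gives $\mathrm{PFS}(Tw^l)\le\alpha$ when $L_0$ is large. Thus

$$T_{w^l}(\alpha)\le(1+\varepsilon)^2(1+d/m)\,\tau(L).$$

Apply Theorem 2 and let $\varepsilon\to0$. ∎

### B.4. Proof of Theorem 1(b)

Use Example 1 with $k=\lceil e^{L_0^2}\rceil$ and $L_0\to\infty$, so that $s\to\infty$. Choose $\eta>0$ with $1+1/(1+\eta)>c$.

Define $L>L_0$ by $\theta(L)=(1+\eta)\theta(L_0)$. The numerator of $\pi$ is increasing, so $\pi(L)\ge\pi(L_0)/(1+\eta)$. Choose $L'>L$ with $\pi(L')\le2/(s+1)$.

Lemma 2 and (6) give $T_\circ\le(1+o(1))\theta(L_0)$. By (7), both $T^*(e^{-L})$ and $T^*(e^{-L'})$ therefore exceed $T_\circ$ when $L_0$ is large. The right side of (8) is at least $1+1/(1+\eta)-o(1)$, which eventually exceeds $c$.

So every $w$ has $T_w(\alpha)>cT^*(\alpha)$ at one of these two targets. At that target, choose $N$ with $\mathrm{PFS}(N)\le\alpha$ and $c|N|<T_w(\alpha)$. Then $|N|\ge T_\circ$ and $\mathrm{PFS}(c|N|w)>\alpha$. ∎

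### B.5. Proof of Theorem 4

Throughout, $r_i=1$, and implied constants may depend on $\alpha$.

*The constant $c_\alpha$.* The constraint $g_i(u)\ge1$ implies $u_i\ge I_i/(1-I_i/u_b)\ge I_i+I_i^2/u_b$. Hence

$$\Gamma\ge A+u_b+I_b^2/u_b\ge A+2I_b\ge S.$$

Lemma 1(a) now gives $c_\alpha\le1/z_\alpha^2$. With two designs, $S=2I_1$ and $T^*(\alpha)=4I_1z_\alpha^2$, which gives the lower bound on $c_\alpha$.

*The fixed rule.* Take $N_i=8I_i\log(2i)$ and $N_b=\sum_iN_i$. Then $g_i\ge4\log(2i)$, so $B(N)\le\sum_i(2i)^{-2}<1$. Hence $T_\circ\le16(A+\Lambda)$. Theorem 1(a) and Lemma 1(d) bound the overhead of $w^\circ$ by $2\max\{1,16/\kappa_\alpha\}$.

*Upper bound for OCBA.* At $T=xS$, we have $g_i=x/(1+I_i/I_b)\ge x/(1+i^{-1/2})$, since $I_b\ge\sqrt i\,I_i$. Take $x=2(1+\eta)\log k$ and $J=\lceil4/\eta^2\rceil$. Splitting the sum at $J$ gives

$$B(Tw^*)\le Jk^{-(1+\eta)/2}+k^{1-(1+\eta)/(1+\eta/2)}\to0.$$

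Since $S\le c_\alpha T^*(\alpha)$, the overhead is at most $2(1+\eta)c_\alpha\log k$ for large $k$.

*Upper bound for the budget-adaptive rule.* Let $H=\sum_i(I_i/A)\log(A/I_i)$. Since $\sum_i1/(2i^2)<1$, Gibbs' inequality gives $AH\le A\log2+2\Lambda$. Together with $S\le2A$ and Lemma 1(d), this gives $SH=\mathcal O(T^*(\alpha))$.

We have $0\le\log(A/I_1)\le H$ and $A/I_i\ge i$. Therefore

$$\ell_i\ge\log i-H,\qquad F(0)\le4\sum_iI_i\ell_i\le4SH.$$

For $\nu\ge0$, non-negativity of the $\ell_i$ and the triangle inequality give

$$\nu S\le F(\nu)\le\nu S+F(0).\tag{10}$$

Put $y=16+4\log((1+\log k)/\alpha)$. Let $T=xS$, where $x\ge\sqrt{2\log k}+6H+y$. Then $T>T_0$, and (10) gives $\nu\ge1+x-4H$. The allocation $N=T\widetilde W(T)$ satisfies

$$\frac{N_i}{I_i}=\frac x{1+x}(\nu+2\ell_i)\ge x-6H+2\log i-\frac{2\log k}{1+x}\ge y+2\log i.$$

It follows that $N_b\ge(\sum_{j\le i}y^2I_j^2)^{1/2}\ge y\sqrt i\,I_i$.

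Set $t=2(\log i)/y$. Since $y\ge16$, we have $(1+t)^2\le e^{2t}\le i^{1/4}$. By (1),

$$g_i(N)\ge y\Big(1+t-\frac{(1+t)^2}{1+t+\sqrt i}\Big)\ge y+2\log i-\frac{y\,i^{1/4}}{1+\sqrt i}\ge2\log i+\frac y2.$$

Thus $B(N)\le e^{-y/4}(1+\log k)\le\alpha$. We conclude that

$$T_{\widetilde W}(\alpha)\le S\big(\sqrt{2\log k}+y\big)+6SH\le\big(c_\alpha\sqrt{2\log k}+\mathcal O(\log\log k)\big)\,T^*(\alpha).$$

*Lower bounds.* Use Example 2. Let $S^{\rm base}$ and $T^{\rm base}$ be the values of $S$ and $T^*(\alpha)$ for the base instance. Fix $\eta\in(0,1)$ and let $n\to\infty$. Then $S\to S^{\rm base}$ and $\log k\sim\log n$.

We first show that $\limsup T^*(\alpha)\le T^{\rm base}$. Take a base allocation whose PFS is strictly below $\alpha$ and whose total is arbitrarily close to $T^{\rm base}$. Give $8I_i\log n$ to each added design. For large $n$ this is at most $N_b$, so $g_i\ge4\log n$. The added designs raise PFS by at most $1/n$ and the total by $8/\log n$. This proves the claim.

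The added designs share the value $\ell_i=\ell=\log n+2\log\log n+\mathcal O(1)$. In particular, $F(0)$ and $T_0$ stay bounded.

Put $\bar x=(1-\eta)\sqrt{2\log n}$, and let $T\le\bar xS$. For large $n$, the budget-adaptive rule applies (4) at some budget $T'=x'S$ with $T\le T'\le\bar xS$. By (10), $\nu\le1+x'$. Each added design therefore has

$$\frac{N_i}{I_i}\le x'+2\ell-\frac{2\ell}{1+x'}\le\bar x+2\ell-\frac{2\ell}{1+\bar x}\le2\log n-\eta\sqrt{2\log n}.$$

The last step holds for large $n$ because $(1-\eta)-(1-\eta)^{-1}\le-2\eta$. Under OCBA, $N_i/I_i=T/S$, so the same final bound holds whenever $T\le2(1-\eta)S\log n$.

In both cases, $Q(t)\sim e^{-t^2/2}/(t\sqrt{2\pi})$ gives, for an absolute constant $c'>0$,

$$\sum_iQ\big(\sqrt{N_i/I_i}\big)\ge\frac{c'\exp\big(\tfrac\eta2\sqrt{2\log n}\big)}{\sqrt{\log n}}\to\infty.$$

By Lemma 1(b), neither rule reaches the target at any of these budgets. Hence, for large $n$,

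$$T_{\widetilde W}(\alpha)\ge(1-\eta)S\sqrt{2\log n},\qquad T_{w^*}(\alpha)\ge2(1-\eta)S\log n.$$

Divide by $T^*(\alpha)$ and let $n\to\infty$. Then let $\eta\to0$, and take the supremum of $S^{\rm base}/T^{\rm base}$ over base instances. ∎

## Appendix C. Proof of Proposition 1

All $I_i$ and $r_i$ lie between positive constants. Hence $A=\Theta(k)$, $I_b=\Theta(\sqrt k)$, and $S\sim A$.

At $T=xS$, OCBA has $g_i=x/(1+r_iI_i/I_b)\ge x/(1+Ck^{-1/2})$ for a constant $C$. For any $L\ge0$, the choice $x=2(1+Ck^{-1/2})(L+\log k)$ gives $B(Tw^*)\le e^{-L}$. This proves the upper bounds on $T_{w^*}(\alpha)$ and $T^*(\alpha)$. Taking $L=0$ proves the bound on $T_\circ$.

Conversely, fix $\varepsilon\in(0,1)$ and let $\mathrm{PFS}(N)\le\alpha$. For large $k$, Lemma 1(c) gives

$$a_{(j)}\ge2(1-\varepsilon)^2(L+\log k)\qquad\text{for all }j\ge k^{1-\varepsilon}.$$

The remaining designs account for a fraction $\mathcal O(k^{-\varepsilon})$ of $A$. Therefore

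$$|N|\ge2(1-\varepsilon)^2\big(1-\mathcal O(k^{-\varepsilon})\big)A(L+\log k).$$

Letting $\varepsilon\to0$ completes the proof. ∎
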